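# A Short Proof of Exact Recovery for Pairwise Interaction Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise interaction tensors can be completed from few entries by convex optimization. Chen, Lyu, King and Xu showed that $O(nr\log^2 n)$ random observations suffice, by extending the dual certificate technique of matrix completion to a non-orthogonal observation operator. In this paper, we give a short proof of their theorem that constructs no certificate. Specifically, we show that a random sample retains half of the mean absolute value of every error tensor that the convex program could produce. Beyond basic linear algebra and probability, the only result used without proof is the Golden–Thompson inequality. Under the same hypotheses, the proof lowers the sample size to $O(nr\log n)$. In addition, it bounds the mean absolute error of recovery from noisy observations.

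## 1 Introduction

Recommendation data often have three attributes, such as user, item and time, and only a few of their combinations are observed. Rendle and Schmidt-Thieme [16] modeled such data by a *pairwise interaction tensor* $\mathcal T=\mathrm{Pair}(\mathbf A,\mathbf B,\mathbf C)$, whose entries are

$$T_{ijk}=A_{ij}+B_{jk}+C_{ki},\qquad (i,j,k)\in[n_1]\times[n_2]\times[n_3],\tag{1}$$

with $\mathbf A,\mathbf B,\mathbf C$ of low rank. The main theorem of Chen, Lyu, King and Xu [4] states that nuclear norm minimization recovers the three matrices exactly from a small random sample of $\mathcal T$.

Their proof extends the technique of Gross et al. [9], known as the golfing scheme. Even for one matrix, this technique has several stages [15]. One proves that sampling is nearly isometric on a tangent space, splits the sample into logarithmically many batches, and builds an approximate dual certificate batch by batch. One then tracks the residuals in several norms and shows that an approximate certificate is enough. The tensor problem adds two obstacles: the matrices obey linear constraints, and the observation operator is not orthogonal.

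In this paper, we remove all of these stages. We measure a possible error by the mean absolute value of its entries, and we bound the sampled mean from below for all possible errors at once. The key observation is that incoherence bounds the *nuclear norm* of the non-tangent part of an error by the *entrywise $L_1$ norm* of that error. One symmetrization then reduces the problem to two norms of a random sign matrix. The constraints and the non-orthogonality enter only through a triangle inequality, so no cross terms between the three matrices have to be estimated.

## 2 Recovering the tensor from random entries

In this section, we recall the setting of [4], state the results and discuss earlier work. Throughout, $n=\max\{n_1,n_2,n_3\}$. For a matrix or tensor, $\|\cdot\|_{L_1}$ is the **mean** of the absolute values of its entries and $\|\cdot\|_\infty$ is their maximum. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$.

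**Recovery problem.** A fixed tensor $\mathcal T=\mathrm{Pair}(\mathbf A,\mathbf B,\mathbf C)$ is observed on a uniformly random $m$-element subset $\Omega$ of its indices. We wish to find $\mathbf A,\mathbf B,\mathbf C$. Let $r$ be the largest of their ranks. We assume $r\ge1$, since for $r=0$ the programs below trivially return the correct answer, zero.

**Conditions: uniqueness.** Different triples can give the same tensor in Eq. (1). Following [4], we require $(\mathbf A,\mathbf B,\mathbf C)\in S=S_A\times S_B\times S_C$. Here $S_A\subset\mathbb R^{n_1\times n_2}$ consists of the matrices whose column sums are all equal. The spaces $S_B\subset\mathbb R^{n_2\times n_3}$ and $S_C\subset\mathbb R^{n_3\times n_1}$ consist of the matrices whose column sums are all zero. We need a quantitative form of the resulting uniqueness.

**Proposition 1.** *If $(\mathbf X,\mathbf Y,\mathbf Z)\in S$ and $\mathcal F=\mathrm{Pair}(\mathbf X,\mathbf Y,\mathbf Z)$, then*
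$$\|\mathbf X\|_{L_1}+\|\mathbf Y\|_{L_1}+\|\mathbf Z\|_{L_1}\le 7\,\|\mathcal F\|_{L_1}.$$

**Conditions: incoherence.** A $p\times q$ matrix of rank $\rho$, with compact singular value decomposition (SVD) $\mathbf U\Sigma\mathbf V^T$, is $(\mu_0,\mu_1)$-*incoherent* if the following hold.

**A0.** $\|\mathbf U^T\mathbf e_a\|^2\le\mu_0\rho/p$ and $\|\mathbf V^T\mathbf e_b\|^2\le\mu_0\rho/q$ for all $a\in[p]$, $b\in[q]$.

**A1.** $\|\mathbf U\mathbf V^T\|_\infty\le\mu_1\sqrt{\rho/(pq)}$.

We write $\mu=\max\{\mu_0,\mu_1^2\}$. Summing A0 over $a$ for a nonzero matrix shows that $\mu\ge1$.

**Exact recovery without noise.** Let
$$f(\mathbf X,\mathbf Y,\mathbf Z)=\sqrt{n_3}\,\|\mathbf X\|_*+\sqrt{n_1}\,\|\mathbf Y\|_*+\sqrt{n_2}\,\|\mathbf Z\|_*,$$
and let $\mathcal P_\Omega$ denote restriction to $\Omega$. The program of [4] is

$$\underset{(\mathbf X,\mathbf Y,\mathbf Z)\in S}{\text{minimize}}\ f(\mathbf X,\mathbf Y,\mathbf Z)\quad\text{subject to}\quad \mathcal P_\Omega\big(\mathrm{Pair}(\mathbf X,\mathbf Y,\mathbf Z)-\mathcal T\big)=0.\tag{2}$$

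**Theorem 1.** *Let $(\mathbf A,\mathbf B,\mathbf C)\in S$, with each matrix $(\mu_0,\mu_1)$-incoherent. Let $\beta>2$ and $C_0=2\cdot112^2$. If*
$$m\ge C_0\max\{\mu_0,\mu_1^2\}\,nr\beta\log(6n),\tag{3}$$
*then $(\mathbf A,\mathbf B,\mathbf C)$ is the unique minimizer of Eq. (2) with probability at least $1-n^{2-\beta}$.*

This contains Theorem 1 of [4]. That theorem assumes $9\le n_1\le n_2\le n_3$, has $\log^2(6n)$ in place of $\log(6n)$, and allows the larger failure probability $(6\log(6n)+3)\,n^{2-\beta}$. We have not optimized $C_0$.

**Stable recovery with noise.** Suppose instead that we observe $\hat{\mathcal T}$ on $\Omega$, where $\|\mathcal P_\Omega(\hat{\mathcal T}-\mathcal T)\|_F\le\epsilon_1$. For $\epsilon_2\ge\epsilon_1$, consider

$$\underset{(\mathbf X,\mathbf Y,\mathbf Z)\in S}{\text{minimize}}\ f(\mathbf X,\mathbf Y,\mathbf Z)\quad\text{subject to}\quad \big\|\mathcal P_\Omega\big(\mathrm{Pair}(\mathbf X,\mathbf Y,\mathbf Z)-\hat{\mathcal T}\big)\big\|_F\le\epsilon_2.\tag{4}$$

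**Theorem 2.** *Under the hypotheses of Theorem 1, with probability at least $1-n^{2-\beta}$, every minimizer of Eq. (4) satisfies*
$$\|\mathrm{Pair}(\mathbf X,\mathbf Y,\mathbf Z)-\mathcal T\|_{L_1}\le\frac{2(\epsilon_1+\epsilon_2)}{\sqrt m}.$$

Theorem 2 is a by-product of the proof. It differs from the noisy bound of [4], which concerns a nuclear norm of the error and is not reproved here. All proofs are given in Section 3.

**Related work.** The closest result is that of Chen et al. [4]. The golfing scheme is due to Gross and coauthors [8, 9]. Recht [15] gave a streamlined version for matrix entries, and Tasissa and Lai [18] treated non-orthogonal bases. Recently, Hariri [10] and Yan et al. [21] showed that $O(\mu_0nr\log n)$ entries suffice for a single matrix. In that setting their results are stronger than ours, since they do not need A1. Both construct certificates with logarithmically many terms, analyzed by trace moments in [10] and by U-statistics in [21]. In contrast, our argument has no iteration.

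Our tools come from several earlier lines of work. Proving recovery by a lower bound over descent directions is the approach of [3, 20]. Krahmer and Stöger [12] showed that, for matrix completion, the descent cone is badly conditioned in the Frobenius norm. We treat the tangent part by the method of Talagrand [17] for sampling subspaces of $L_1$; see also Cohen and Peng [5, Section 8]. We treat the non-tangent part by the Rademacher complexity bound for nuclear norm balls, which is used for approximate completion in [6, 14]. Lemma 2 below combines Hoeffding's comparison of sampling models [11] with symmetrization and contraction [13], and Lemma 3 uses the trace method of Ahlswede and Winter [1]. Our contribution is to join these tools through Proposition 1 and Lemma 1, so that they give exact recovery.

## 3 Certificate-free proof of recovery

Define the deterministic set of possible errors
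$$\mathcal D=\big\{\mathrm{Pair}(\mathbf X,\mathbf Y,\mathbf Z)-\mathcal T\ :\ (\mathbf X,\mathbf Y,\mathbf Z)\in S,\ \ f(\mathbf X,\mathbf Y,\mathbf Z)\le f(\mathbf A,\mathbf B,\mathbf C)\big\}.$$
We will show that, with probability at least $1-n^{2-\beta}$,
$$\frac1m\sum_{\omega\in\Omega}|F_\omega|\ \ge\ \frac12\,\|\mathcal F\|_{L_1}\qquad\text{for all }\mathcal F\in\mathcal D.\tag{5}$$
Both theorems follow directly from this inequality.

**Separating the three matrices.**

*Proof of Proposition 1.* Let a dot in place of an index denote the average over that index. The constraints say that $X_{\bullet j}=c$ does not depend on $j$, and that $Y_{\bullet k}=Z_{\bullet i}=0$. Hence
$$F_{ij\bullet}=X_{ij}+Y_{j\bullet},\qquad F_{\bullet jk}=c+Y_{jk}+Z_{k\bullet},\qquad F_{i\bullet k}=X_{i\bullet}+Z_{ki},\qquad F_{\bullet\bullet\bullet}=c.$$
Averaging the first three identities over $i$, $j$ and $k$ respectively, and subtracting, gives
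$$X_{ij}=F_{ij\bullet}-F_{\bullet j\bullet}+F_{\bullet\bullet\bullet},\qquad Y_{jk}=F_{\bullet jk}-F_{\bullet\bullet k},\qquad Z_{ki}=F_{i\bullet k}-F_{i\bullet\bullet}.$$
Each of the seven terms on the right is an average of $\mathcal F$, so its mean absolute value is at most $\|\mathcal F\|_{L_1}$. ∎

**The geometry of an error.** Write $\mathbf M_1,\mathbf M_2,\mathbf M_3$ for $\mathbf A,\mathbf B,\mathbf C$. Let $\mathbf M_\ell$ have size $p_\ell\times q_\ell$ and compact SVD $\mathbf U_\ell\Sigma_\ell\mathbf V_\ell^T$. Its weight in $f$ is then $\sqrt{n_1n_2n_3}/\sqrt{p_\ell q_\ell}$. Define the complementary orthogonal projections
$$\mathcal P_\ell^\perp\mathbf H=(\mathbf I-\mathbf U_\ell\mathbf U_\ell^T)\,\mathbf H\,(\mathbf I-\mathbf V_\ell\mathbf V_\ell^T),\qquad \mathcal P_\ell\mathbf H=\mathbf H-\mathcal P_\ell^\perp\mathbf H.$$
If $\mathbf M_\ell=\mathbf 0$, then $\mathbf U_\ell\mathbf V_\ell^T=\mathbf 0$ and $\mathcal P_\ell=0$.

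For $t\in[m]$, let $\omega_t=(i_t,j_t,k_t)$ be a uniform index and $\eta_t$ a uniform sign, all independent. Set
$$\mathbf G_1=\sum_t\eta_t\,\mathbf e_{i_t}\mathbf e_{j_t}^T,\qquad \mathbf G_2=\sum_t\eta_t\,\mathbf e_{j_t}\mathbf e_{k_t}^T,\qquad \mathbf G_3=\sum_t\eta_t\,\mathbf e_{k_t}\mathbf e_{i_t}^T,$$
$$W=\max_{\ell\in[3]}\ \max\Big\{p_\ell q_\ell\,\|\mathcal P_\ell\mathbf G_\ell\|_\infty,\ \ \sqrt{\mu r p_\ell q_\ell}\,\|\mathbf G_\ell\|\Big\}.$$

**Lemma 1.** *For every realization of the indices and signs, and every $\mathcal F\in\mathcal D$,*
$$\sum_t\eta_tF_{\omega_t}\le14\,W\,\|\mathcal F\|_{L_1}.$$

*Proof.* Write $\mathcal F=\mathrm{Pair}(\mathbf H_1,\mathbf H_2,\mathbf H_3)$, where $(\mathbf H_1,\mathbf H_2,\mathbf H_3)\in S$ and
$$\sum_\ell\frac{\|\mathbf M_\ell+\mathbf H_\ell\|_*-\|\mathbf M_\ell\|_*}{\sqrt{p_\ell q_\ell}}\le0.\tag{6}$$
Let $\tilde{\mathbf U}\tilde\Sigma\tilde{\mathbf V}^T$ be a compact SVD of $\mathcal P_\ell^\perp\mathbf H_\ell$. Since $\mathbf U_\ell^T\tilde{\mathbf U}=\mathbf 0$ and $\mathbf V_\ell^T\tilde{\mathbf V}=\mathbf 0$, the matrix $\mathbf U_\ell\mathbf V_\ell^T+\tilde{\mathbf U}\tilde{\mathbf V}^T$ has spectral norm at most one. Pairing it with $\mathbf M_\ell+\mathbf H_\ell$ gives the usual subgradient inequality [2], to which we apply A1:
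$$\begin{aligned}\|\mathbf M_\ell+\mathbf H_\ell\|_*-\|\mathbf M_\ell\|_*&\ge\|\mathcal P_\ell^\perp\mathbf H_\ell\|_*+\langle\mathbf U_\ell\mathbf V_\ell^T,\mathbf H_\ell\rangle\\&\ge\|\mathcal P_\ell^\perp\mathbf H_\ell\|_*-\sqrt{\mu rp_\ell q_\ell}\,\|\mathbf H_\ell\|_{L_1}.\end{aligned}$$
Substituting into Eq. (6), we obtain
$$\sum_\ell\frac{\|\mathcal P_\ell^\perp\mathbf H_\ell\|_*}{\sqrt{\mu rp_\ell q_\ell}}\le\sum_\ell\|\mathbf H_\ell\|_{L_1}.\tag{7}$$
Now $\sum_t\eta_tF_{\omega_t}=\sum_\ell\langle\mathbf G_\ell,\mathbf H_\ell\rangle$. We split each inner product in two, bounding the first part entrywise and the second by the duality of the spectral and nuclear norms:
$$\langle\mathbf G_\ell,\mathbf H_\ell\rangle=\langle\mathcal P_\ell\mathbf G_\ell,\mathbf H_\ell\rangle+\langle\mathbf G_\ell,\mathcal P_\ell^\perp\mathbf H_\ell\rangle\le W\|\mathbf H_\ell\|_{L_1}+W\,\frac{\|\mathcal P_\ell^\perp\mathbf H_\ell\|_*}{\sqrt{\mu rp_\ell q_\ell}}.$$
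By Eq. (7) and Proposition 1, the sum over $\ell$ is at most $2W\sum_\ell\|\mathbf H_\ell\|_{L_1}\le14W\|\mathcal F\|_{L_1}$. ∎

**From the sample to random signs.** The next two lemmas are standard calculations, which we include in full. Let
$$K=\{\mathcal F/\|\mathcal F\|_{L_1}:\mathcal F\in\mathcal D,\ \mathcal F\ne0\},\qquad \Delta=\sup_{\mathcal F\in K}\Big(m-\sum_{\omega\in\Omega}|F_\omega|\Big).$$
The set $K$ is bounded, and it is nonempty because $0\ne-\mathcal T\in\mathcal D$. Eq. (5) says exactly that $\Delta\le m/2$.

**Lemma 2.** *For every $\lambda>0$,*
$$\mathbb E\,e^{\lambda\Delta}\le\mathbb E\exp\Big(2\lambda\sup_{\mathcal F\in K}\sum_t\eta_tF_{\omega_t}\Big).$$

*Proof.* Generate $\Omega$ by adding uniformly chosen new indices to the set $\{\omega_1,\dots,\omega_m\}$ until it has $m$ elements. This construction is invariant under permutations of the index set. Hence $\Omega$ is a uniform $m$-set and, given $\Omega$, each $\omega_t$ is uniform on $\Omega$. Let $\omega_1',\dots,\omega_m'$ be further independent uniform indices. For $\mathcal F\in K$ we have $\mathbb E|F_{\omega_t'}|=1$, so
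$$m-\sum_{\omega\in\Omega}|F_\omega|=\mathbb E\Big[\sum_t\big(|F_{\omega'_t}|-|F_{\omega_t}|\big)\,\Big|\,\Omega\Big].$$
Therefore
$$\begin{aligned}\mathbb E\,e^{\lambda\Delta}&\le\mathbb E\exp\Big(\lambda\sup_K\sum_t\big(|F_{\omega'_t}|-|F_{\omega_t}|\big)\Big)\\&=\mathbb E\exp\Big(\lambda\sup_K\sum_t\eta_t\big(|F_{\omega'_t}|-|F_{\omega_t}|\big)\Big)\ \le\ \mathbb E\exp\Big(2\lambda\sup_K\sum_t\eta_t|F_{\omega_t}|\Big).\end{aligned}$$
The first step is Jensen's inequality. The second holds because exchanging $\omega_t$ with $\omega_t'$ preserves the joint law of the two sequences. The third follows by splitting the supremum in two and applying Cauchy–Schwarz.

We now remove the absolute values one at a time. Condition on everything except $\eta_t$. Let $u(\mathcal F)$ be the sum of the other $m-1$ terms in their current form, and put $a_\pm=\sup_K\big(u(\mathcal F)\pm F_{\omega_t}\big)$. Then
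$$\sup_K\big(u(\mathcal F)+|F_{\omega_t}|\big)=\max\{a_+,a_-\},\qquad\sup_K\big(u(\mathcal F)-|F_{\omega_t}|\big)\le\min\{a_+,a_-\}.$$
So the conditional expectation is at most $\frac12(e^{2\lambda a_+}+e^{2\lambda a_-})$, which is its value when $|F_{\omega_t}|$ is replaced by $F_{\omega_t}$. ∎

**Two norms of a random sign matrix.** Put $\kappa=2\mu rn$.

**Lemma 3.** *For $0<s\le1/\kappa$, we have $\mathbb E\,e^{sW}\le12n^2e^{m\kappa s^2}$.*

*Proof.* Fix $\ell$ and drop it from the notation. Then $\mathbf G=\sum_t\eta_t\mathbf J_t$, where the $\mathbf J_t$ are independent and uniform among the $pq$ matrices $\mathbf e_a\mathbf e_b^T$. We will use $\cosh x\le1+x^2$ for $|x|\le1$.

*Largest entry.* By A0, for all $a,b$,
$$\|\mathcal P(\mathbf e_a\mathbf e_b^T)\|_F^2=1-\big(1-\|\mathbf U^T\mathbf e_a\|^2\big)\big(1-\|\mathbf V^T\mathbf e_b\|^2\big)\le\frac{\mu r}p+\frac{\mu r}q\le\frac\kappa{pq}.$$
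The $(a,b)$ entry of $pq\,\mathcal P\mathbf G$ is $\sum_t\eta_t\xi_t$, where
$$\xi_t=pq\,\langle\mathcal P\mathbf J_t,\mathcal P(\mathbf e_a\mathbf e_b^T)\rangle=pq\,\langle\mathbf J_t,\mathcal P(\mathbf e_a\mathbf e_b^T)\rangle.$$
The first expression gives $|\xi_t|\le\kappa$, and the second gives $\mathbb E\xi_t^2=pq\,\|\mathcal P(\mathbf e_a\mathbf e_b^T)\|_F^2\le\kappa$. Thus $\mathbb Ee^{\pm s\eta_t\xi_t}=\mathbb E\cosh(s\xi_t)\le1+\kappa s^2$. Multiplying over $t$, and summing over all entries and both signs, yields
$$\mathbb E\exp\big(s\,pq\,\|\mathcal P\mathbf G\|_\infty\big)\le2pq\,(1+\kappa s^2)^m.\tag{8}$$

*Spectral norm.* Let $\theta=s\sqrt{\mu rpq}$, which is at most one, and let
$$\mathbf D_t=\begin{pmatrix}\mathbf 0&\mathbf J_t\\\mathbf J_t^T&\mathbf 0\end{pmatrix}.$$
The largest eigenvalue of $\sum_t\eta_t\mathbf D_t$ is $\|\mathbf G\|$. The matrix $\mathbf D_t^2$ is a projection with mean $\mathrm{diag}(\mathbf I_p/p,\mathbf I_q/q)$, so
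$$\mathbb Ee^{\theta\eta_t\mathbf D_t}=\mathbf I+(\cosh\theta-1)\,\mathbb E\mathbf D_t^2\preceq\Big(1+\frac{\theta^2}{\min\{p,q\}}\Big)\mathbf I\preceq(1+\kappa s^2)\,\mathbf I.$$
The Golden–Thompson inequality [7, 19] states that $\operatorname{tr}e^{\mathbf Q+\mathbf R}\le\operatorname{tr}(e^{\mathbf Q}e^{\mathbf R})$ for real symmetric matrices $\mathbf Q,\mathbf R$. Using it to remove one independent summand at a time, we get
$$\mathbb Ee^{\theta\|\mathbf G\|}\le\mathbb E\operatorname{tr}\exp\Big(\theta\sum_t\eta_t\mathbf D_t\Big)\le(p+q)(1+\kappa s^2)^m.\tag{9}$$

Finally, $e^{sW}$ is at most the sum over $\ell$ of the exponentials in Eqs. (8) and (9), and $3(2n^2+2n)\le12n^2$. ∎

**Completing the argument.**

*Proof of Theorems 1 and 2.* Take $s=1/(112\kappa)$ and $\lambda=s/28$. Lemmas 1 and 2 give $\mathbb Ee^{\lambda\Delta}\le\mathbb Ee^{sW}$. By Markov's inequality, Lemma 3 and Eq. (3),
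$$\Pr\Big(\Delta>\frac m2\Big)\le12n^2\exp\Big(m\kappa s^2-\frac{ms}{56}\Big)=12n^2\exp\Big(-\frac m{C_0\mu rn}\Big)\le12n^2(6n)^{-\beta}\le n^{2-\beta}.$$
So Eq. (5) holds with probability at least $1-n^{2-\beta}$. Assume that it holds.

Both programs have minimizers, because $f$ is a norm and their feasible sets are closed and contain $(\mathbf A,\mathbf B,\mathbf C)$. For any minimizer $(\mathbf X,\mathbf Y,\mathbf Z)$, the error $\mathcal F=\mathrm{Pair}(\mathbf X-\mathbf A,\mathbf Y-\mathbf B,\mathbf Z-\mathbf C)$ lies in $\mathcal D$.

For Eq. (2), $\mathcal F$ vanishes on $\Omega$, so $\mathcal F=0$ by Eq. (5). Proposition 1 then gives $(\mathbf X,\mathbf Y,\mathbf Z)=(\mathbf A,\mathbf B,\mathbf C)$. This proves Theorem 1.

For Eq. (4), we have $\|\mathcal P_\Omega(\mathcal F)\|_F\le\epsilon_1+\epsilon_2$, so $\sum_{\omega\in\Omega}|F_\omega|\le\sqrt m\,(\epsilon_1+\epsilon_2)$ by Cauchy–Schwarz. Eq. (5) now gives Theorem 2. ∎

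## 4 Conclusion

We derived the exact recovery theorem for pairwise interaction tensors from one sampling inequality in the entrywise $L_1$ norm. The proof needs no dual certificate, no splitting of the sample and no separate isometry estimate on a tangent space. It keeps the convex program and the incoherence hypotheses of [4], and it saves a logarithmic factor in the number of observations. In the noisy case, the same inequality bounds the mean absolute error of the recovered tensor.
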